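# Spectral Theory of Quantile-Based Scatter Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The scatter matrix assembled entry by entry from median absolute deviations (MAD) is a classical robust substitute for the sample covariance matrix. Its existing theory is entrywise, and guarantees spectral consistency only when the dimension $d$ is below the square root of the sample size $T$. We prove that it attains the optimal spectral rate $\sqrt{d/T}$ for all $d\le T$, with no logarithmic loss and no sparsity assumption. The data are well conditioned Gaussian scale mixtures, which may be serially dependent, have no moments, and contain symmetric outliers in a fixed fraction of the cells. The proof rests on a Bahadur representation in spectral norm, which also holds for Kolmogorov dependent series observed with noise. We further identify the limiting spectrum under white noise. It is not of Marchenko–Pastur type, and for Gaussian data it charges the negative axis even when $T=7d$.

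Keywords: Bahadur representation; Kolmogorov dependence; median absolute deviation; spectral norm

## 1 INTRODUCTION

Many multivariate procedures depend on a scatter matrix through its spectrum. Principal component analysis uses its leading eigenvectors, and portfolio selection uses its inverse. For heavy-tailed or contaminated data, one therefore needs robust estimators that are accurate in spectral norm. The available estimators fall into three groups.

- **Joint estimators**: These treat each observation as a whole vector. Chen et al. (2018) and Minasyan and Zhivotovskiy (2023) obtained optimal spectral rates by optimizing over all directions. Zhang et al. (2016) and Li et al. (2019) found the limiting spectra of Tyler's estimator and of the spatial-sign covariance matrix. The robustness guarantees in this group require most observations to be clean in every coordinate.

- **Pairwise rank-based estimators**: These compute each entry from two coordinates. Han and Liu (2017), Wegkamp and Zhao (2016), and Mitra and Zhang (2014) derived spectral rates for correlation estimators based on Kendall's tau. Bandeira et al. (2017) found the limiting spectrum of the Kendall matrix. The analyses use the fact that this matrix is a U-statistic.

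- **Pairwise quantile-based estimators**: Gnanadesikan and Kettenring (1972) inserted a robust scale, such as the MAD, into the polarization identity for the covariance. The resulting matrix is cheap and needs no moments, but it can be indefinite (Maronna and Zamar, 2002). Han et al. (2014) proved the entrywise rate $\sqrt{\log d/T}$ for independent data. Qiu et al. (2015) and Loh and Tan (2018) gave entrywise bounds for related estimators under mixing and under cellwise contamination. Qiu et al. (2021) introduced Kolmogorov dependence and obtained the entrywise rate under it.

For the third group, the entrywise rate gives the spectral bound $d\sqrt{\log d/T}$. Without sparsity, we know of no better bound in the literature, even for independent Gaussian data. In this paper, we show that the true rate of the MAD scatter matrix is that of the Gaussian sample covariance matrix.

The obstacle is the roughness of quantiles. Each entry is an average plus a remainder, and the remainder of a sample quantile has exact order $T^{-3/4}$ (Bahadur, 1966; Kiefer, 1967). Bounding the matrix of remainders entrywise thus costs $dT^{-3/4}$. We instead regard each remainder as a kernel in the two data columns on which it depends. We prove that the corresponding integral operator has norm of order $1/T$, far below the size of the kernel itself.

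There are three contributions. The first is a Bahadur representation in spectral norm, whose error is negligible compared with $\sqrt{d/T}$ whenever $d=o(T)$. The second is the optimal spectral rate under heavy tails, serial dependence, and cellwise outliers. The third is the limiting spectrum when $d$ is proportional to $T$.

### 1.1 Organization

Section 2 defines the estimator and the models. Section 3 states the results, and Section 4 discusses their scope. Appendix A proves the main theorems, using the operator bound of Appendix B and the lemmas of Appendix C.

### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ for the spectral, Frobenius, and entrywise norms. The product $\zeta\cdot x=\sum_i\zeta_ix_i$ involves no complex conjugation. With $\mathbf e_j$ the standard basis, let $\mathbb S_e=\{\mathbf e_j\}\cup\{\mathbf e_j\pm\mathbf e_k:j<k\}$.

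Throughout, $T\to\infty$ and $\log d=O(\log T)$. Positive constants $c,C,C_k$ do not depend on $(T,d)$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $C_kT^{-k}$ for every $k$.

For independent random elements $U,V$, we identify a kernel $h(U,V)$ with its integral operator, whose norm is
$$\|h\|_{\rm op}=\sup\big\{|\mathbb E\,h(U,V)g_1(U)g_2(V)|:\ \|g_1\|_{L^2}=\|g_2\|_{L^2}=1\big\}\le\|h\|_{L^2}.$$

## 2 QUANTILE-BASED SCATTER MATRICES

Fix $q\in(0,1)$ and put $r=(r_1,r_2)^\top=(\lceil T/2\rceil,\lceil qT\rceil)^\top$. For a sample $y_1,\dots,y_T$, let $\widehat m$ be the $r_1$-th smallest value, and let $\widehat s$ be the $r_2$-th smallest of the numbers $|y_t-\widehat m|$. The usual MAD has $q=1/2$.

Let $\{\boldsymbol X_t\}$ be a stationary series in $\mathbb R^d$. For $\boldsymbol a\in\mathbb S_e$, let $\widehat s_{\boldsymbol a}$ be this statistic for $y_t=\boldsymbol a^\top\boldsymbol X_t$. Let $m_{\boldsymbol a}$ be the median of $\boldsymbol a^\top\boldsymbol X_1$, and $s_{\boldsymbol a}$ the $q$-quantile of $|\boldsymbol a^\top\boldsymbol X_1-m_{\boldsymbol a}|$.

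**Definition 2.1.** Given numbers $(x_{\boldsymbol a})_{\boldsymbol a\in\mathbb S_e}$, let $\mathcal P(x_{\boldsymbol a})$ be the symmetric matrix with diagonal entries $x_{\mathbf e_j}$ and entries $(x_{\mathbf e_j+\mathbf e_k}-x_{\mathbf e_j-\mathbf e_k})/4$ for $j<k$. The sample and population MAD scatter matrices are $\widehat{\mathbf R}=\mathcal P(\widehat s_{\boldsymbol a}^2)$ and $\mathbf R=\mathcal P(s_{\boldsymbol a}^2)$.

**Definition 2.2** (Qiu et al. (2021))**.** A stationary real series $\{y_t\}$ is $(\Psi,\rho)$-Kolmogorov dependent if
$$\sup_x\Big|\operatorname{Cov}\Big\{\prod_{t\in\mathcal S}I(y_t\le x),\prod_{t\in\mathcal T}I(y_t\le x)\Big\}\Big|\le\Psi(|\mathcal S|,|\mathcal T|)\,\rho(\min\mathcal T-\max\mathcal S)$$
for all finite nonempty $\mathcal S,\mathcal T\subset\mathbb Z$ with $\max\mathcal S<\min\mathcal T$.

We call the dependence *rapid* if $\rho(n)=O(n^{-k})$ for every $k$. The function $\Psi$ is arbitrary. Exponentially $\alpha$-mixing series are examples, and Qiu et al. (2021) give others based on autoregressions, physical dependence, and weak dependence.

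We study two models. The first places no restriction on moments or on the dependence between coordinates of the signal.

**Condition 2.1** (Signal plus noise)**.** $\boldsymbol X_t=\boldsymbol Y_t+\boldsymbol Z_t$, where the two series are independent and

1. $\{\boldsymbol Y_t\}$ is stationary, and the series $\{\boldsymbol a^\top\boldsymbol Y_t\}$, $\boldsymbol a\in\mathbb S_e$, are rapidly Kolmogorov dependent with a common $(\Psi,\rho)$ not depending on $d$;
2. the laws of $Y_{1j}$ are tight, uniformly in $j$ and $d$;
3. the $Z_{tj}$ are i.i.d. with a fixed positive Lipschitz density $p$ satisfying $\int|p'|<\infty$.

**Condition 2.2** (Elliptical series with cellwise outliers)**.** $\boldsymbol X_t=\xi_t(\boldsymbol G_t+\boldsymbol O_t)$, where the three series are independent and

1. $\{\boldsymbol G_t\}$ is centered, stationary, and Gaussian, and the covariance matrix of $(\boldsymbol G_1,\dots,\boldsymbol G_T)$ has its spectrum in a fixed interval $[\lambda,\Lambda]\subset(0,\infty)$ for every $T$;
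2. $\{\xi_t\}$ is a fixed positive, rapidly Kolmogorov dependent series with $\mathbb E\xi_1^{-k}<\infty$ for all $k$;
3. the $O_{tj}$ are i.i.d. and symmetric, with $\epsilon:=\mathbb P(O_{11}\ne0)\le(1-q)/4$.

Under Condition 2.2, we write $\boldsymbol\Sigma=\operatorname{Cov}(\boldsymbol G_1)$ and let $s_*$ be the $q$-quantile of $\xi_1|\mathcal N|$, where $\mathcal N$ is an independent standard normal variable. All constants are uniform over the law of the outliers. The upper tail of $\xi_1$ is unrestricted, so multivariate $t$ and Cauchy marginals are included.

Let $f_{\boldsymbol a}$ be the density of $\boldsymbol a^\top\boldsymbol X_1$, and put $f_\pm=f_{\boldsymbol a}(m_{\boldsymbol a}\pm s_{\boldsymbol a})$. The influence function of the squared MAD is
$$\psi_{\boldsymbol a}(y)=\frac{2s_{\boldsymbol a}}{f_++f_-}\Big[q-I(|y-m_{\boldsymbol a}|\le s_{\boldsymbol a})-\frac{f_+-f_-}{f_{\boldsymbol a}(m_{\boldsymbol a})}\Big\{\frac12-I(y\le m_{\boldsymbol a})\Big\}\Big].$$
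Set $\bar\psi_{\boldsymbol a}=T^{-1}\sum_t\psi_{\boldsymbol a}(\boldsymbol a^\top\boldsymbol X_t)$ and $\mathbf L=\mathcal P(\bar\psi_{\boldsymbol a})$. Thus $\mathbf L$ is an average of $T$ centered matrices with bounded entries.

## 3 SPECTRAL PROPERTIES

The first theorem reduces the estimator to this average.

**Theorem 3.1** (Bahadur representation)**.** Under Condition 2.1 or Condition 2.2,
$$\|\widehat{\mathbf R}-\mathbf R-\mathbf L\|_2=O_P\Big(\frac dT+\frac{\sqrt d}{T^{2/3}}\Big).$$

The size of $\mathbf L$ depends on how the coordinates interact. In the elliptical model, it yields the following rate.

**Theorem 3.2** (Rate of convergence)**.** Under Condition 2.2,
$$\|\widehat{\mathbf R}-\mathbf R\|_2=O_P\Big(\sqrt{\frac dT}+\frac dT\Big)\qquad\text{and}\qquad\|\mathbf R-s_*^2\boldsymbol\Sigma\|_2\le C\epsilon .$$

We make two comments on Theorem 3.2.

1. For $d\le T$ and $\lambda<\Lambda$, no estimator improves on $\sqrt{d/T}$, even for independent Gaussian data. This is the standard Fano bound for the matrices $\lambda(\mathbf I+c\sqrt{d/T}\,vv^\top)$, with $v$ ranging over a packing of the unit sphere.

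2. The bias caused by the outliers is free of the dimension. When $\epsilon d\to\infty$, almost every observation contains an outlier, yet the estimator remains consistent provided that $d/T+\epsilon\to0$.

**Corollary 1** (VAR model)**.** Let $\boldsymbol X_t=\mathbf A\boldsymbol X_{t-1}+\boldsymbol\eta_t$ be stationary, with $\|\mathbf A\|_2\le1-c$. Let the $\boldsymbol\eta_t$ be i.i.d. centered Gaussian with covariance eigenvalues in $[c,C]$. Then $\|\widehat{\mathbf R}-\mathbf R\|_2=O_P(\sqrt{d/T}+d/T)$.

Indeed, the spectral density matrix of this series is bounded above and below. The corresponding result of Qiu et al. (2021, Corollary 2) is entrywise.

**Corollary 2** (Inversion and portfolios)**.** Assume Condition 2.2 and $d/T+\epsilon\to0$. Then $\widehat{\mathbf R}$ is positive definite with probability tending to one. The weights $\widehat w=\widehat{\mathbf R}^{-1}\mathbf 1/(\mathbf 1^\top\widehat{\mathbf R}^{-1}\mathbf 1)$ satisfy
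$$\frac{\widehat w^\top\boldsymbol\Sigma\widehat w}{\min_{\mathbf 1^\top w=1}w^\top\boldsymbol\Sigma w}=1+O_P\Big(\frac dT+\epsilon^2\Big).$$

This follows from Theorem 3.2 and the Kantorovich inequality. The latter bounds the ratio by $1+(b_2-b_1)^2/(4b_1b_2)$, where $b_1,b_2$ are the extreme eigenvalues of $\boldsymbol\Sigma^{-1/2}\widehat{\mathbf R}\boldsymbol\Sigma^{-1/2}$. No exposure constraint or projection onto the positive cone is needed.

Finally, we consider $d$ proportional to $T$. Let the $X_{tj}$ be i.i.d. with a symmetric density $p$ as in Condition 2.1. Let $s_1$ and $s_2$ be the $q$-quantiles of $|X_{11}|$ and $|X_{11}+X_{12}|$. Let $\mu_1,\mu_2,\dots$ be the eigenvalues, on $L^2(p)$, of the kernel
$$M(x,y)=\frac{s_2}{4s_1^2\,(p*p)(s_2)}\big\{I(|x-y|\le s_2)-I(|x+y|\le s_2)\big\},$$
and put $v_*=\sum_i\mu_i^2$.

**Theorem 3.3** (Limiting spectrum)**.** If $d/T\to\gamma\in(0,\infty)$, the empirical spectral distribution of $\widehat{\mathbf R}/s_1^2$ converges weakly, in probability, to the compactly supported law $\nu_\gamma$ with free cumulants
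$$\kappa_1=1,\qquad\kappa_n=\gamma^{n-1}\sum_i\mu_i^n\quad(n\ge2).$$
If $v_*>1$ and $\gamma>\{1-(1-v_*^{-1/2})^{1/2}\}^2$, then $\nu_\gamma\{(-\infty,0)\}>0$.

For Gaussian data and $q=1/2$, we have $v_*^{-1/2}=2\sqrt2\,s_1p(s_1)=0.606\ldots$, and the bound on $\gamma$ is $0.138\ldots<1/7$. A positive fraction of the eigenvalues is therefore negative even with seven observations per variable.

The kernel $M$ has jumps, while its eigenfunctions with nonzero eigenvalues are continuous. It therefore has infinite rank, which gives $\kappa_3^2<\kappa_2\kappa_4$. Hence $\nu_\gamma$ is not an affine image of any Marchenko–Pastur law, in contrast to the limits for Kendall's tau and Tyler's estimator.

## 4 DISCUSSION

The MAD scatter matrix is built one pair of coordinates at a time, yet its errors cancel as well as those of the sample covariance matrix. Kolmogorov dependence enters the proof only through scalar moment bounds at a single threshold. The cancellation among the remainders comes from the independent noise, which is why Theorem 3.1 needs no assumption linking the coordinates of the signal.

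Some limitations remain. We need a noise component, which in the elliptical model is supplied by the lower spectral bound $\lambda$. The bias bound uses the symmetry and independence of the outliers. Theorems 3.2 and 3.3 show that, for Gaussian white noise, positive definiteness sets in when $T$ is of order $d$. They do not give the exact constant, since Theorem 3.3 does not exclude isolated eigenvalues outside the support of $\nu_\gamma$.

## A PROOF OF MAIN RESULTS

For $\vartheta=(m,s)$, define
$$\chi_\vartheta(y)=\big(I(y\le m),\ I(|y-m|\le s)\big)^\top,\qquad N(\vartheta)=\sum_t\chi_\vartheta(y_t).$$
In the absence of ties, $\widehat\vartheta=(\widehat m,\widehat s)$ satisfies $N(\widehat\vartheta)=r$.

Both models can be written as
$$X_{tj}=(Y_{tj}+Z_{tj})/u_t,$$
where the $Z_{tj}$ are i.i.d. with density $p$ and independent of $\mathcal W=\sigma(\boldsymbol Y_t,u_t:t\in\mathbb Z)$. Under Condition 2.1, take $u_t=1$. Under Condition 2.2, rescale so that $\lambda=1$ and take $u_t=1/\xi_t$. In law, $\boldsymbol G$ is the sum of standard white noise and an independent stationary Gaussian series $\boldsymbol Y$ with covariance at most $\Lambda\mathbf I$. Let $\boldsymbol Z$ be this white noise plus $\boldsymbol O$. Then $p$ is at least half the standard normal density, and each derivative of $p$ is bounded in $L^1$ and $L^\infty$, uniformly over the law of $O_{11}$.

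Given $\mathcal W$, all the $X_{tj}$ are independent. For $y_t=\boldsymbol a^\top\boldsymbol X_t$, write $N_{\boldsymbol a}=N(m_{\boldsymbol a},s_{\boldsymbol a})$. Let $J_{\boldsymbol a}$ be the Jacobian of $\mathbb E\{N(\vartheta)\mid\mathcal W\}$ at $(m_{\boldsymbol a},s_{\boldsymbol a})$, and put
$$\Xi_{\boldsymbol a}=1+T^{-1/2}|r-\mathbb E(N_{\boldsymbol a}\mid\mathcal W)|+T^{-1/2}\|J_{\boldsymbol a}-\mathbb EJ_{\boldsymbol a}\|_2 .$$

### A.1 Proof of Theorem 3.1

*Proof.* By the definition of $\psi_{\boldsymbol a}$,
$$\bar\psi_{\boldsymbol a}=2s_{\boldsymbol a}\mathbf e_2^\top(\mathbb EJ_{\boldsymbol a})^{-1}\{T(1/2,q)^\top-N_{\boldsymbol a}\}.$$
The conditional $L^2$ norm of $r-N_{\boldsymbol a}$ is at most $C\Xi_{\boldsymbol a}\sqrt T$. Lemma C.2 therefore gives
$$\|\bar\psi_{\boldsymbol a}\|_{L^2}\le CT^{-1/2}.\tag{A.1}$$

Now condition on $\mathcal W$, on the event $\mathcal E$ of Lemma C.2. Put $\mathcal L_{\boldsymbol a}=2s_{\boldsymbol a}\mathbf e_2^\top J_{\boldsymbol a}^{-1}(r-N_{\boldsymbol a})$. Both $J_{\boldsymbol a}^{-1}$ and $(\mathbb EJ_{\boldsymbol a})^{-1}$ have norm at most $C/T$, so
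$$|\bar\psi_{\boldsymbol a}-\mathcal L_{\boldsymbol a}|\le C/T+CT^{-3/2}\,\Xi_{\boldsymbol a}|r-N_{\boldsymbol a}|.\tag{A.2}$$
Let $\varrho_{\boldsymbol a}=\widehat s_{\boldsymbol a}^2-s_{\boldsymbol a}^2-\bar\psi_{\boldsymbol a}$, so that $\widehat{\mathbf R}-\mathbf R-\mathbf L=\mathcal P(\varrho_{\boldsymbol a})$. Lemma B.1, (A.2), and a union bound show that w.o.p.
$$\max_{\boldsymbol a}|\varrho_{\boldsymbol a}|\le T^{-0.7}.\tag{A.3}$$
We may thus discard the diagonal and replace $\varrho_{\boldsymbol a}$ by $\widetilde\varrho_{\boldsymbol a}=\varrho_{\boldsymbol a}I(|\varrho_{\boldsymbol a}|\le T^{-0.7})$.

For $\boldsymbol a=\mathbf e_j\pm\mathbf e_k$, this is a kernel in the independent columns $U=(X_{tj})_t$ and $V=(\pm X_{tk})_t$. With $\Theta$ as in Appendix B, it agrees w.o.p. with
$$(\widehat s_{\boldsymbol a}^2-s_{\boldsymbol a}^2)I(\widehat\vartheta\in\Theta)-\bar\psi_{\boldsymbol a}.$$
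Both kernels are bounded, so their $L^2$ distance is $O(1/T)$. Theorem B.2 and (A.2) now give $\|\widetilde\varrho_{\boldsymbol a}\|_{\rm op}\le C\Xi_{\boldsymbol a}^3/T$.

By Lemma C.3, the squared spectral norm of the off-diagonal part of $\mathcal P(\widetilde\varrho_{\boldsymbol a})$ has conditional mean at most
$$CT^{-2}\sum_{\boldsymbol a}\Xi_{\boldsymbol a}^6+CdT^{-1.4}\log(2d).$$
The expectation of this bound is at most $C(d^2T^{-2}+dT^{-4/3})$. Markov's inequality finishes the proof. □

### A.2 Proof of Theorem 3.2

*Proof.* Let $O,O'$ be independent copies of $O_{11}$. For $w\in[2,2\Lambda]$, put
$$h(x,w)=\mathbb P(|\sqrt w\,\mathcal N+O+O'|\le x),\qquad H(s,w)=\mathbb E\,h(su_1,w).$$
The partial derivatives of $h$ and $H$ up to order three are bounded. They differ by $O(\epsilon)$ from their values in the absence of outliers.

Let $s(w)$ solve $H(s,w)=q$. Since $(1-\epsilon)^2\ge(1+q)/2$, it lies in a fixed compact subset of $(0,\infty)$, on which $\partial_sH\ge c$. Without outliers, $s(w)^2=s_*^2w$. Implicit differentiation shows that $s(w)$ and $c(w):=2s(w)/\partial_sH(s(w),w)$ are bounded in $C^1$, and that
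$$b(w):=s(w)^2-s_*^2w\quad\text{satisfies}\quad\|b\|_{C^2}\le C\epsilon.$$
For $j\ne k$, write $w_\pm=\Sigma_{jj}+\Sigma_{kk}\pm2\Sigma_{jk}$. By symmetry, for $\boldsymbol a=\mathbf e_j\pm\mathbf e_k$ we have $s_{\boldsymbol a}=s(w_\pm)$ and $\psi_{\boldsymbol a}(y)=c(w_\pm)\{q-I(|y|\le s(w_\pm))\}$.

**Step 1: the bias.** For $j\ne k$,
$$(\mathbf R-s_*^2\boldsymbol\Sigma)_{jk}=\tfrac14\{b(w_+)-b(w_-)\}=b'(\Sigma_{jj}+\Sigma_{kk})\Sigma_{jk}+O(\epsilon\Sigma_{jk}^2).$$
The error terms have absolute row sums at most $C\epsilon\Lambda^2$.

Extend $b'$ to a compactly supported function with Lipschitz norm $O(\epsilon)$. By Cauchy–Schwarz and Plancherel, $b'(w)=\int e^{ixw}\beta(x)dx$ with $\int|\beta|\le C\epsilon$. The main terms are therefore the entries of $\int\mathbf D_x\boldsymbol\Sigma\mathbf D_x\,\beta(x)dx$, where $\mathbf D_x=\operatorname{diag}(e^{ix\Sigma_{jj}})$ is unitary. This matrix has norm at most $C\epsilon$. The diagonal of $\mathbf R-s_*^2\boldsymbol\Sigma$ is $O(\epsilon)$, by the argument for $b$ with a single $O$. This proves the second assertion.

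**Step 2: the conditional mean.** By Theorem 3.1, it remains to bound $\mathbf L$. By (A.1), its diagonal has Frobenius norm $O_P(\sqrt{d/T})$. Its off-diagonal part $\mathbf L^\circ$ has entries $T^{-1}\sum_tM_{tjk}(Y_{tj}+Z_{tj},Y_{tk}+Z_{tk})$, where
$$M_{tjk}(x,y)=\frac14\sum_\pm\pm\,c(w_\pm)\big\{q-I(|x\pm y|\le u_ts(w_\pm))\big\}.$$
Given $\{\xi_t\}$, the mean of the $t$-th summand is
$$\frac14\sum_\pm\pm\,c(w_\pm)\{q-h(u_ts(w_\pm),w_\pm)\}.$$
This is a centered function of $u_t$, with derivative at most $C(1+u_t)|\Sigma_{jk}|$ in absolute value. By (C.2),
$$\mathbb E\|\mathbb E(\mathbf L^\circ\mid\xi)\|_F^2\le C\|\boldsymbol\Sigma\|_F^2/T\le Cd/T.$$

**Step 3: the fluctuation.** Condition from now on on $\{\xi_t\}$, and assume $\sum_t(1+u_t)^2\le CT$, which holds w.o.p. by (C.2). Fix a unit vector $v$. Define
$$\bar M_{tjk}(x,y)=\int M_{tjk}(x,y+z)p(z)dz,\qquad\Phi_{tj}(x)=\sum_{k\ne j}v_k\bar M_{tjk}(x,Y_{tk}),$$
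$$S^2=\sum_{t,j}v_j^2\sup_x\Phi_{tj}(x)^2.$$

We first control $S$. The variable $Y_{tk}+Z_{tk}$ is symmetric with a bounded density, and $w_+-w_-=4\Sigma_{jk}$. Hence $|\mathbb E\bar M_{tjk}(x,Y_{tk})|\le C(1+u_t)|\Sigma_{jk}|$ for each fixed $x$. It follows that $\sup_x|\mathbb E\Phi_{tj}(x)|\le C(1+u_t)$.

As a function of $x$, $\partial_y\bar M_{tjk}$ is a combination, with bounded coefficients, of four translates of $p$. The Gaussian Poincaré inequality thus gives
$$\int\{\operatorname{Var}\Phi_{tj}(x)+\operatorname{Var}\Phi_{tj}'(x)\}dx\le C\Lambda\sum_kv_k^2\int(p^2+p'^2)\le C.$$
Applying $\sup g^2\le\int(g^2+g'^2)$ to $g=\Phi_{tj}-\mathbb E\Phi_{tj}$, we obtain $\mathbb ES^2\le CT$.

Each $\sup_x|\Phi_{tj}(x)|$ is $C$-Lipschitz in $\boldsymbol Y_t$, so $S$ is $C$-Lipschitz in $(\boldsymbol Y_1,\dots,\boldsymbol Y_T)$. By Gaussian concentration,
$$\mathbb Ee^{\tau^2S^2}\le e^{C\tau^2T}\qquad(|\tau|\le c).\tag{A.4}$$

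The Hoeffding decomposition in $\boldsymbol Z$, given $\boldsymbol Y$, reads $Tv^\top\mathbf L^\circ v=Q_0+2Q_1+Q_2$. We treat its terms in turn.

(i) The conditional mean $Q_0$ satisfies $|\partial Q_0/\partial Y_{tj}|\le2|v_j|\sup|\Phi_{tj}|\int|p'|$, so $|\nabla Q_0|\le CS$. The Maurey–Pisier inequality (Pisier, 1986) states that
$$\mathbb Ee^{\tau(Q_0-\mathbb EQ_0)}\le\mathbb E\exp(\pi^2\Lambda\tau^2|\nabla Q_0|^2/8).$$

(ii) Given $\boldsymbol Y$, the term $Q_1$ is the centered sum of the independent variables $v_j\Phi_{tj}(Y_{tj}+Z_{tj})$. Hoeffding's lemma gives $\mathbb Ee^{\tau Q_1}\le\mathbb Ee^{\tau^2S^2/2}$.

(iii) Given $\boldsymbol Y$, the term $Q_2$ is a sum over $t$ of independent variables $Q_{2t}=\sum_{j\ne k}v_jv_kh_{jk}(Z_{tj},Z_{tk})$. The kernels $h_{jk}$ are bounded and centered in each argument. Split the indices at random into two sets as in Lemma C.3, and symmetrize in each set with random signs $\varepsilon_j$. By Jensen's inequality, $\mathbb E(e^{\tau Q_{2t}}\mid\boldsymbol Y)$ is at most the maximum over index sets $A$ of
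$$\mathbb E\exp\Big(16\tau\sum_{j\in A}\varepsilon_jv_j\eta_j\Big)\le\mathbb E\exp\Big(C\tau^2\sum_{j\in A}v_j^2\eta_j^2\Big),\qquad\eta_j=\sum_{k\notin A}\varepsilon_kv_kh_{jk}.$$
The $\eta_j$ are uniformly sub-Gaussian. Convexity, with weights $v_j^2$, bounds the right side by $e^{C\tau^2}$ for $|\tau|\le c$.

Hölder's inequality and (A.4) now give
$$\mathbb E\exp\{\tau Tv^\top(\mathbf L^\circ-\mathbb E\mathbf L^\circ)v\}\le e^{C\tau^2T}\qquad(|\tau|\le c).$$
Take a union bound over a $1/4$-net of the sphere with at most $9^d$ points. With probability at least $1-2e^{-x}$,
$$\|\mathbf L^\circ-\mathbb E\mathbf L^\circ\|_2\le C\Big\{\sqrt{\frac{d+x}T}+\frac{d+x}T\Big\}.$$
Together with Step 2, this proves the first assertion. □

### A.3 Proof of Theorem 3.3

*Proof.* Here $\mathbf R=s_1^2\mathbf I$. Let $\mathbf H$ have zero diagonal and entries $T^{-1}\sum_tM(X_{tj},X_{tk})$. By (A.1) and (A.3), $d^{-1}\|\widehat{\mathbf R}/s_1^2-\mathbf I-\mathbf H\|_F^2\to0$ in probability. By the Hoffman–Wielandt inequality, it suffices to study $\mathbf H$.

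With $j_{n+1}=j_1$ and $j_i\ne j_{i+1}$,
$$\frac1d\mathbb E\operatorname{tr}\mathbf H^n=\frac1{dT^n}\sum_{j_1,\dots,j_n}\sum_{t_1,\dots,t_n}\mathbb E\prod_{i=1}^nM(X_{t_ij_i},X_{t_ij_{i+1}}).$$
Each term is a closed walk $j_1t_1j_2\cdots t_nj_1$ in a bipartite graph. Since $M$ is odd in each argument, the term vanishes unless every edge is used at least twice. Since $M$ is bounded, only walks with $n+1$ distinct vertices contribute in the limit. These traverse a tree, using each edge twice.

As in the moment proof of the Marchenko–Pastur law, such walks correspond to the noncrossing partitions $\pi$ of $\{1,\dots,n\}$ that record equalities among the $t_i$. The restriction $j_i\ne j_{i+1}$ excludes singletons. A block of size $b$ contributes
$$\mathbb E\,M(X_{11},X_{12})M(X_{12},X_{13})\cdots M(X_{1b},X_{11})=\sum_i\mu_i^b.$$
There are asymptotically $T^{|\pi|}d^{n+1-|\pi|}$ labelings, so the limit is $\sum_\pi\prod_{B\in\pi}\kappa_{|B|}$. This is the free moment–cumulant formula, and these moments grow at most exponentially. The expected spectral distribution of $\mathbf I+\mathbf H$ therefore converges to $\nu_\gamma$.

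Resampling one data column changes $\mathbf H$ by a matrix of rank at most two. By the Efron–Stein inequality, the spectral distribution function has variance $O(1/d)$ at each point. This gives convergence in probability.

For the last claim, suppose that $\nu_\gamma$ is supported on $[0,\infty)$. Then $u(z)=\gamma\int(x-z)^{-1}\nu_\gamma(dx)$ is positive, increasing, and analytic for $z<0$. For large $|z|$, the $R$-transform identity (Nica and Speicher, 2006, Lecture 12) reads
$$z=1-\frac\gamma u-\sum_i\frac{\mu_i^2u}{1+\mu_iu}.$$
The identity continues analytically while all $1+\mu_iu$ are positive. None of them can reach zero, since the right side would then tend to $-\infty$. It therefore holds for all $z<0$. Using $\mu_i\le\sqrt{v_*}$, we get for $z$ near zero
$$\gamma\le\sup_{u>0}\Big\{(1-z)u-\frac{v_*u^2}{1+\sqrt{v_*}\,u}\Big\}=\Big\{1-\Big(1-\frac{1-z}{\sqrt{v_*}}\Big)^{1/2}\Big\}^2.$$
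Letting $z\uparrow0$ contradicts the assumption on $\gamma$. □

## B THE BAHADUR REMAINDER AS AN OPERATOR

Let $U_1,V_1,\dots,U_T,V_T$ be independent, and let $y_t=U_t+V_t$ have density $f_t$. Fix $\vartheta_0=(m_0,s_0)$. We assume the following for constants $K\ge1$ and $\kappa>0$.

- **(B1)** The densities of $U_t$ and $V_t$ are at most $B_t$, and $f_t$ is $B_t^2$-Lipschitz. Here $1\le B_t\le T^{0.01}$ and $\sum_tB_t^2\le KT$.
- **(B2)** For at least $T/2$ indices $t$, called *regular*, both densities are at least $\kappa$ on $[-3K,3K]$.
- **(B3)** $|m_0|\le K$, $1/K\le s_0\le K$, and $g:=T^{-1/2}|r-\mathbb EN(\vartheta_0)|\le T^{0.01}$.

Constants in this section depend only on $K,\kappa,q$, and $T$ is large. The Jacobian of $\mathbb E\chi_\vartheta(y_t)$ at $\vartheta_0$ is
$$J_t=\begin{pmatrix}f_t(m_0)&0\\ f_t(m_0+s_0)-f_t(m_0-s_0)&f_t(m_0+s_0)+f_t(m_0-s_0)\end{pmatrix}.$$
The sum $J=\sum_tJ_t$ has norm at most $CT$ and diagonal entries at least $cT$. Hence $\|J^{-1}\|_2\le C/T$. Put
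$$\Theta=\{\vartheta:|\vartheta-\vartheta_0|\le T^{-0.48}\},\qquad\mathcal L=2s_0\mathbf e_2^\top J^{-1}\{r-N(\vartheta_0)\}.$$

We begin with the pointwise bound. The argument is that of Bahadur (1966); see Mazumder and Serfling (2009) for the MAD.

**Lemma B.1.** W.o.p., $\widehat\vartheta\in\Theta$, $|r-N(\vartheta_0)|\le2T^{0.51}$, and $|\widehat s^2-s_0^2-\mathcal L|\le CT^{-0.73}$.

*Proof.* The second claim follows from Hoeffding's inequality and (B3).

Consider intervals of length at most $2T^{-0.48}$ with an endpoint in $\{m_0,m_0\pm s_0\}$. The number of observations in each has mean at most $CT^{0.52}$. Bernstein's inequality on a grid of mesh $1/T$, monotonicity, and Taylor's formula give, w.o.p.,
$$\sup_{\vartheta\in\Theta}|N(\vartheta)-N(\vartheta_0)-J(\vartheta-\vartheta_0)|\le CT^{0.27}.$$
The first coordinate of $N$ is monotone in $m$, so $|\widehat m-m_0|\le CT^{-0.49}$. The second is monotone in $s$, so likewise $|\widehat s-s_0|\le CT^{-0.49}$. Now put $\vartheta=\widehat\vartheta$ in the display, and expand $\widehat s^2$ about $s_0$. □

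This proof uses only independence of the $y_t$, (B3), and the bounds on $f_t$ and $J$. It therefore also covers the diagonal entries in (A.3). The next theorem uses the representation $y_t=U_t+V_t$.

**Theorem B.2.** As a kernel in $U=(U_t)$ and $V=(V_t)$,
$$\big\|(\widehat s^2-s_0^2)I(\widehat\vartheta\in\Theta)-\mathcal L\big\|_{\rm op}\le C(1+g)^3/T.$$

*Proof.* Write the Hoeffding decomposition
$$\bar\chi_t:=\chi_{\vartheta_0}(y_t)-\mathbb E\chi_{\vartheta_0}(y_t)=\ell_t(U_t)+\ell_t'(V_t)+D_t(U_t,V_t).$$
Put $\ell=\sum_t(\ell_t+\ell_t')$, $\Gamma_t=\mathbb ED_tD_t^\top$, and $\Gamma=\sum_t\Gamma_t$. We will show that, in operator norm, $\sum_tD_t$ acts on the estimator like Gaussian noise independent of $(U,V)$.

**Step 1: nondegeneracy.** Let $t$ be regular and $\vartheta\in\Theta$. With $(U_t',V_t')$ an independent copy, put
$$\square=\chi_\vartheta(U_t+V_t)-\chi_\vartheta(U_t'+V_t)-\chi_\vartheta(U_t+V_t')+\chi_\vartheta(U_t'+V_t').$$
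Let $w=1/(20K)$ and $x\in\{m,m+s\}$. With probability at least $c$, both $U_t,V_t$ lie in $x/2+(w,2w)$ and both $U_t',V_t'$ lie in $x/2+(-4w,-3w)$. On this event, $\square=-\mathbf e_1$ if $x=m$, and $\square=-\mathbf e_2$ if $x=m+s$.

The fourth power of the Schatten 4-norm of the kernel $e^{i\theta\cdot\chi_\vartheta(y_t)}$ is $\mathbb E\cos(\theta\cdot\square)$. At $\vartheta_0$, we also have $\mathbb E\square\square^\top=4\Gamma_t$. Hence, for regular $t$ and $\theta\in[-\pi,\pi]^2$,
$$\|e^{i\theta\cdot\chi_\vartheta(y_t)}\|_{\rm op}\le e^{-c|\theta|^2},\qquad cT\,\mathbf I\preceq\Gamma\preceq CT\,\mathbf I.\tag{B.1}$$

**Step 2: an operator-valued density for $\widehat\vartheta$.** Let $\delta_t(x)$ be the operator with bilinear form
$$\int g_1(u)g_2(x-u)\,p_{U_t}(u)\,p_{V_t}(x-u)\,du.$$
By Cauchy–Schwarz, $\|\delta_t(x)\|_{\rm op}\le B_t$. Write $\langle A\rangle$ for the bilinear form of an operator $A$ at $g_1=g_2=1$, so that $\langle\delta_t(x)\rangle=f_t(x)$. A kernel $h(y_t)$ equals $\int h(x)\delta_t(x)dx$, and thus
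$$\|h(y_t)\|_{\rm op}\le B_t\int|h|.\tag{B.2}$$

Almost surely, exactly one ordered pair $t\ne t'$ satisfies $N(y_t,|y_{t'}-y_t|)=r$, and that argument of $N$ is $\widehat\vartheta$. Substitute $(y_t,y_{t'})=(m,m\pm s)$. For bounded $\varphi$ supported in $\Theta$, Fubini's theorem gives the identity of bilinear forms $\varphi(\widehat\vartheta)=\int\varphi(\vartheta)\Pi(\vartheta)d\vartheta$, where
$$\Pi(\vartheta)=\sum_{t\ne t'}\sum_\pm\delta_t(m)\otimes\delta_{t'}(m\pm s)\otimes I\Big\{\chi_\vartheta(m)+\chi_\vartheta(m\pm s)+\sum_{i\ne t,t'}\chi_\vartheta(y_i)=r\Big\}.$$
This is an operator version of the usual formula for the density of order statistics.

Fix $\vartheta\in\Theta$ and put
$$c_t=\mathbb E\chi_{\vartheta_0}(y_t)+J_t(\vartheta-\vartheta_0),\qquad n=r-\sum_tc_t,\qquad h=\sqrt T\,|\vartheta-\vartheta_0|.$$
Choose $\tau\in\mathbb R^2$ with $|\tau|=T^{-1/2}$ and $\tau\cdot n=|n|/\sqrt T$. For $\zeta=\tau+i\theta$ and $\omega\in\mathbb C^2$, define
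$$A_t=e^{-\zeta\cdot c_t}\Big\{e^{\zeta\cdot\chi_\vartheta(y_t)}+\omega_1e^{\zeta\cdot\chi_\vartheta(m)}\delta_t(m)+\omega_2\sum_\pm e^{\zeta\cdot\chi_\vartheta(m\pm s)}\delta_t(m\pm s)\Big\},$$
$$A_t'=\exp\big\{\zeta\cdot(\ell_t+\ell_t')+\tfrac12\zeta^\top\Gamma_t\zeta+\omega_1(J_t)_{11}+\omega_2(J_t)_{22}\big\}.$$
Let $[\omega_1\omega_2]$ extract the coefficient of $\omega_1\omega_2$, and let $\phi_\Gamma$ be the $N(0,\Gamma)$ density. Fourier inversion, together with $\det J=J_{11}J_{22}$, gives
$$\begin{aligned}\Pi(\vartheta)&=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}e^{-\zeta\cdot n}\,[\omega_1\omega_2]\bigotimes_tA_t\,d\theta,\\ \Pi'(\vartheta):=(\det J)\,\phi_\Gamma(n-\ell)&=\frac1{4\pi^2}\int_{\mathbb R^2}e^{-\zeta\cdot n}\,[\omega_1\omega_2]\bigotimes_tA_t'\,d\theta.\end{aligned}\tag{B.3}$$

**Step 3: comparison of the tensor products.** Let $|\omega_1|=|\omega_2|=1/T$. Recall that the norm of a tensor product is the product of the norms.

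We have $\|A_t\|_{\rm op}\le\|e^{i\theta\cdot\chi_\vartheta(y_t)}\|_{\rm op}+CT^{-1/2}$. Using (B.1), and bounding $A_t'$ pointwise, we see that on their ranges of integration both products have norm at most
$$\exp(C\sqrt T-cT|\theta|^2).\tag{B.4}$$
This suffices for $|\theta|>T^{-1/5}$.

Now let $|\theta|\le T^{-1/5}$, and put $\eta=|\zeta|(1+h)^2$. Since $|\zeta|\ge T^{-1/2}$ and $h\le T^{0.02}$,
$$T^{-1}\le|\zeta|^2,\qquad|\vartheta-\vartheta_0|\le\eta,\qquad|\vartheta-\vartheta_0|^2\le|\zeta|\eta,\qquad B_t^2\eta=o(1).$$
Let
$$\Delta_t=\chi_\vartheta(y_t)-c_t-\bar\chi_t=\chi_\vartheta(y_t)-\chi_{\vartheta_0}(y_t)-J_t(\vartheta-\vartheta_0).$$
This vector is bounded. By (B1) and (B.2), its coordinates have operator norm and $L^1$ norm $O(B_t\eta)$, and mean $O(B_t^2|\zeta|\eta)$. Taylor expansion gives, in operator norm,
$$A_t=1+\zeta\cdot\bar\chi_t+O(B_t|\zeta|\eta),\qquad A_t'=1+\zeta\cdot(\ell_t+\ell_t')+O(B_t|\zeta|\eta).$$
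Expand one order further, and use the orthogonality of $\ell_t,\ell_t',D_t$. Both $\langle A_t\rangle$ and $\langle A_t'\rangle$ then equal
$$1+\tfrac12\mathbb E(\zeta\cdot\bar\chi_t)^2+\omega_1(J_t)_{11}+\omega_2(J_t)_{22}+O(B_t^2|\zeta|^2\eta).$$

We extrapolate from $A_t'$ far beyond $A_t$. Let $\beta>0$ be a small constant, with $T$ so large that $B_t^2\eta\le\beta$. For complex $|z|\le\beta/\eta$, put $A_t(z)=A_t'+z(A_t-A_t')$. With implied constants independent of $\beta$,
$$A_t(z)=1+\zeta\cdot(\ell_t+\ell_t')+z\,\zeta\cdot D_t+O(\beta B_t|\zeta|),$$
$$\langle A_t(z)\rangle=1+\tfrac12\mathbb E(\zeta\cdot\bar\chi_t)^2+O(e_t),\qquad e_t:=B_t/T+\beta B_t^2|\zeta|^2.$$

Split $L^2(U_t)$ and $L^2(V_t)$ into constants and centered functions. Let $x_0$ be the norm of the constant block of $A_t(z)$, let $x_1,x_2$ be the norms of the off-diagonal blocks, and let $x_3$ be the norm of the remaining block. Then $x_0\ge1/2$, $x_3\le C\beta$, and
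$$x_0^2\le1+\operatorname{Re}\mathbb E(\zeta\cdot\bar\chi_t)^2+Ce_t,\qquad x_1^2+x_2^2\le\mathbb E|\zeta\cdot\ell_t|^2+\mathbb E|\zeta\cdot\ell_t'|^2+Ce_t.$$

The norm of $A_t(z)$ is at most the norm $\sigma\ge x_0$ of the $2\times2$ matrix of block norms. The characteristic equation for $\sigma^2$ gives
$$(\sigma^2-x_0^2)(\sigma^2-x_3^2)=(x_1^2+x_2^2)\sigma^2+2x_0x_1x_2x_3-x_1^2x_2^2\le(x_1^2+x_2^2)(\sigma^2+x_0x_3).$$
Hence $\sigma^2\le x_0^2+(x_1^2+x_2^2)\,x_0/(x_0-x_3)$. On substitution, the terms $\mathbb E(\theta\cdot\ell_t)^2$ and $\mathbb E(\theta\cdot\ell_t')^2$ cancel, and the terms in $\tau$ are $O(1/T)$. This leaves
$$\|A_t(z)\|_{\rm op}^2\le1-\theta^\top\Gamma_t\theta+Ce_t.$$

By (B1), $\sum_te_t\le C+C\beta T|\theta|^2$. For small $\beta$, (B.1) therefore yields
$$\Big\|\bigotimes_tA_t(z)\Big\|_{\rm op}\le Ce^{-cT|\theta|^2}\qquad(|z|\le\beta/\eta).$$
This product is a polynomial in $z$. The Schwarz lemma, applied to its difference from the value at $z=0$, gives
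$$\Big\|\bigotimes_tA_t-\bigotimes_tA_t'\Big\|_{\rm op}\le C|\zeta|(1+h)^2e^{-cT|\theta|^2}.\tag{B.5}$$

By Cauchy's estimate, extracting $[\omega_1\omega_2]$ costs a factor $T^2$. Also $\int|\zeta|e^{-cT|\theta|^2}d\theta\le CT^{-3/2}$. Inserting (B.4) and (B.5) into (B.3), we obtain the local limit bound
$$\|\Pi(\vartheta)-\Pi'(\vartheta)\|_{\rm op}\le C\sqrt T\,(1+h)^2e^{-|n|/\sqrt T}.\tag{B.6}$$

**Step 4: integration.** Take $\varphi(\vartheta)=(s^2-s_0^2)I(\vartheta\in\Theta)$, so that $|\varphi|\le Ch/\sqrt T$. Change variables to $x=n/\sqrt T$. Then $d\vartheta\le C\,dx/T$ and $h\le C(g+|x|)$. By (B.6),
$$\Big\|\varphi(\widehat\vartheta)-\int\varphi\,\Pi'\,d\vartheta\Big\|_{\rm op}\le\frac CT\int(1+g+|x|)^3e^{-|x|}dx\le\frac{C(1+g)^3}T.$$

For fixed $(U,V)$, the function $\Pi'$ is the density of a normal vector $\vartheta'$. Its covariance is $J^{-1}\Gamma J^{-\top}=O(1/T)$, and its mean is $\vartheta_0+\mu$, where
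$$\mu=J^{-1}\{r-\mathbb EN(\vartheta_0)-\ell\}.$$
Since $\ell$ is a sum of independent, bounded, centered terms, $\|\vartheta'-\vartheta_0\|_{L^k}\le C_k(1+g)/\sqrt T$. In particular, $\vartheta'\in\Theta$ w.o.p. Dropping the indicator from $\varphi$ thus changes the integral by $O(1/T)$ in $L^2$. The resulting integral is $2s_0\mu_2+\mu_2^2+O(1/T)$, and $\|\mu_2^2\|_{L^2}\le C(1+g)^2/T$.

Finally,
$$2s_0\mu_2-\mathcal L=2s_0\mathbf e_2^\top J^{-1}\sum_tD_t.$$
Each coordinate of $D_t$ acts only between centered functions of $V_t$ and centered functions of $U_t$. These subspaces are orthogonal for different $t$. The coordinates of $\sum_tD_t$ therefore have bounded operator norm, and $\|2s_0\mu_2-\mathcal L\|_{\rm op}\le C/T$. Adding the bounds proves the theorem. □

## C SUPPORTING LEMMAS

Lemmas C.1 and C.2 verify the assumptions of Appendix B. Lemma C.3 passes from operator norms of kernels to spectral norms of matrices.

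**Lemma C.1.** Let $\{y_t\}$ be rapidly Kolmogorov dependent with distribution function $F$. For every even $k$ and every $x$,
$$\Big\|\sum_t\{I(y_t\le x)-F(x)\}\Big\|_{L^k}\le C_kF(x)^{1/(2k)}\sqrt T.\tag{C.1}$$
Under Condition 2.2, if $|h'(u)|\le A(1+u)$ on $[0,\infty)$, then
$$\Big\|\sum_t\{h(u_t)-\mathbb Eh(u_1)\}\Big\|_{L^k}\le C_kA\sqrt T.\tag{C.2}$$

*Proof.* We follow the moment method of Doukhan and Louhichi (1999). Put $\eta_t=I(y_t\le x)-F(x)$. Consider two products of the $\eta_t$, with at most $k$ factors in total, separated by a gap $n$. Their covariance is at most $4F(x)$ in absolute value. For $n\ge1$, expanding the products bounds it also by $C_k\rho(n)$. It is therefore at most $C_kF(x)^{1/2}(1+n)^{-k}$.

Let $A_j=\sum_{t_1\le\dots\le t_j}|\mathbb E\eta_{t_1}\cdots\eta_{t_j}|$. At most $jT(1+n)^{j-2}$ tuples have largest gap $n$. Cutting each tuple at that gap gives, for $2\le j\le k$,
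$$A_j\le C_kF(x)^{1/2}T+\sum_{i=2}^{j-2}A_iA_{j-i}.$$
By induction, $A_k\le C_kF(x)^{1/2}T^{k/2}$, which proves (C.1).

For (C.2), write $h(u_t)=h(0)+\int_0^\infty h'(u)I(\xi_t\le1/u)du$. Apply Minkowski's inequality and (C.1), noting that $\mathbb P(\xi_1\le1/u)$ decays faster than every power of $u$. □

**Lemma C.2.** Under either condition, $\mathbb E\Xi_{\boldsymbol a}^k\le C_k$ and $\|(\mathbb EJ_{\boldsymbol a})^{-1}\|_2\le C/T$, uniformly in $\boldsymbol a$. There is an event $\mathcal E\in\mathcal W$ of overwhelming probability on which the following hold.

1. $\max_{\boldsymbol a}\Xi_{\boldsymbol a}\le T^{0.01}$.
2. For every $\boldsymbol a=\mathbf e_j\pm\mathbf e_k$, assumptions (B1)–(B3) hold conditionally, with $U_t=X_{tj}$, $V_t=\pm X_{tk}$, and $\vartheta_0=(m_{\boldsymbol a},s_{\boldsymbol a})$.
3. The bounds used in Lemma B.1 also hold for $\boldsymbol a=\mathbf e_j$.

*Proof.* The conditional density of $X_{tj}$ is $u_tp(u_tx-Y_{tj})$. With $B_t=C(1+u_t)$, it is bounded by $B_t$ and is $B_t^2$-Lipschitz. Convolution preserves both properties. The moments of $u_1$ and (C.2) give the rest of (B1) w.o.p.

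Since $f_{\boldsymbol a}\le\mathbb EB_1$, the scale $s_{\boldsymbol a}$ is bounded below. Under Condition 2.1, tightness bounds $|m_{\boldsymbol a}|$ and $s_{\boldsymbol a}$ above. Under Condition 2.2, $m_{\boldsymbol a}=0$, and $(1-\epsilon)^2\ge(1+q)/2$ bounds $s_{\boldsymbol a}$. This fixes $K$.

For a large constant $K_0$, w.o.p. each of the requirements $K_0^{-1}\le u_t\le K_0$ and $|Y_{tj}|\le K_0$ fails for at most $T/6$ indices $t$. This follows from (C.1), or, for Gaussian $\boldsymbol Y$, from the bound $\sum_tY_{tj}^2\le2\Lambda T$, which holds w.o.p. The local lower bound on $p$ now gives (B2). The diagonal entries of $J_{\boldsymbol a}$ are thus at least $cT$ w.o.p., and the bound on $(\mathbb EJ_{\boldsymbol a})^{-1}$ follows.

It remains to bound the moments of $\Xi_{\boldsymbol a}$. Let $P_{\boldsymbol a}$ and $p_{\boldsymbol a}$ be the distribution function and density of $\boldsymbol a^\top\boldsymbol Z_1$. For bounded $x$, we need the centered sums over $t$ of
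$$P_{\boldsymbol a}(u_tx-\boldsymbol a^\top\boldsymbol Y_t)\qquad\text{and}\qquad u_t\,p_{\boldsymbol a}(u_tx-\boldsymbol a^\top\boldsymbol Y_t)$$
to be $O(\sqrt T)$ in every $L^k$.

Under Condition 2.1, these are integrals of $I(\boldsymbol a^\top\boldsymbol Y_t\le x-z)$ against $p_{\boldsymbol a}(z)dz$ and $p_{\boldsymbol a}'(z)dz$, so (C.1) applies. Under Condition 2.2, condition on $\{\xi_t\}$. The sums are $C(\sum_tB_t^2)^{1/2}$-Lipschitz in $\boldsymbol Y$, so Gaussian concentration controls their conditional fluctuations. Their conditional means are covered by (C.2).

Markov's inequality and a union bound over $\mathbb S_e$ complete the proof. □

The last lemma applies an inequality of Rudelson (1999) twice; see also Oliveira (2010). For the comparison of kernel matrices with integral operators, see Koltchinskii and Giné (2000).

**Lemma C.3.** Let $Z_1,\dots,Z_d$ be independent random vectors. Let $\mathbf H$ have zero diagonal and entries $h_{jk}(Z_j,Z_k)$, with $|h_{jk}|\le b$. Then
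$$\mathbb E\|\mathbf H\|_2^2\le C\sum_{j\ne k}\|h_{jk}\|_{\rm op}^2+Cb^2d\log(2d).$$

*Proof.* Let $x_i$ be at most $d$ independent vectors in a Hilbert space, with $|x_i|^2\le b^2d$. Put $E=\mathbb E\|\sum x_i\otimes x_i\|$. Symmetrization and the matrix Khintchine inequality, applied in the span of the $x_i$, give
$$E\le\Big\|\sum\mathbb E\,x_i\otimes x_i\Big\|+C\{b^2d\log(2d)\,E\}^{1/2}.$$
This yields Rudelson's inequality
$$E\le2\Big\|\sum\mathbb E\,x_i\otimes x_i\Big\|+Cb^2d\log(2d).\tag{C.3}$$

The matrix $\mathbf H$ is four times the average, over all subsets $A\subseteq\{1,\dots,d\}$, of its restriction to $A\times A^c$. It suffices to bound one such block.

Given $(Z_k)_{k\notin A}$, the rows of the block are independent, so (C.3) applies. The sum of their conditional second moment matrices is the Gram matrix of the vectors
$$x_k'=\big(h_{jk}(\cdot,Z_k)\big)_{j\in A}\in\bigoplus_{j\in A}L^2(Z_j),\qquad k\notin A.$$
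Its norm is $\|\sum_kx_k'\otimes x_k'\|$. The $x_k'$ are independent with $|x_k'|^2\le b^2d$, so (C.3) applies again. Finally, for a unit vector $g=(g_j)$ of the direct sum,
$$\sum_k\mathbb E\langle g,x_k'\rangle^2\le\sum_k\Big(\sum_j\|h_{jk}\|_{\rm op}\|g_j\|_{L^2}\Big)^2\le\sum_{j\ne k}\|h_{jk}\|_{\rm op}^2.\qquad\square$$

## References

Bahadur, R. R. (1966). A note on quantiles in large samples. *The Annals of Mathematical Statistics*, 37:577–580.

Bandeira, A. S., Lodhia, A., and Rigollet, P. (2017). Marčenko–Pastur law for Kendall's tau. *Electronic Communications in Probability*, 22.

Chen, M., Gao, C., and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *The Annals of Statistics*, 46:1932–1960.

Doukhan, P. and Louhichi, S. (1999). A new weak dependence condition and applications to moment inequalities. *Stochastic Processes and their Applications*, 84:313–342.

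Gnanadesikan, R. and Kettenring, J. R. (1972). Robust estimates, residuals, and outlier detection with multiresponse data. *Biometrics*, 28:81–124.

Han, F. and Liu, H. (2017). Statistical analysis of latent generalized correlation matrix estimation in transelliptical distribution. *Bernoulli*, 23:23–57.

Han, F., Lu, J., and Liu, H. (2014). Robust scatter matrix estimation for high dimensional distributions with heavy tails. Technical report, Johns Hopkins University.

Kiefer, J. (1967). On Bahadur's representation of sample quantiles. *The Annals of Mathematical Statistics*, 38:1323–1342.

Koltchinskii, V. and Giné, E. (2000). Random matrix approximation of spectra of integral operators. *Bernoulli*, 6:113–167.

Li, W., Wang, Q., Yao, J., and Zhou, W. (2019). On eigenvalues of a high-dimensional spatial-sign covariance matrix. *arXiv:1901.10549*.

Loh, P.-L. and Tan, X. L. (2018). High-dimensional robust precision matrix estimation: Cellwise corruption under $\epsilon$-contamination. *Electronic Journal of Statistics*, 12:1429–1467.

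Maronna, R. A. and Zamar, R. H. (2002). Robust estimates of location and dispersion for high-dimensional datasets. *Technometrics*, 44:307–317.

Mazumder, S. and Serfling, R. (2009). Bahadur representations for the median absolute deviation and its modifications. *Statistics and Probability Letters*, 79:1774–1783.

Minasyan, A. and Zhivotovskiy, N. (2023). Statistically optimal robust mean and covariance estimation for anisotropic Gaussians. *arXiv:2301.09024*.

Mitra, R. and Zhang, C.-H. (2014). Multivariate analysis of nonparametric estimates of large correlation matrices. *arXiv:1403.6195*.

Nica, A. and Speicher, R. (2006). *Lectures on the Combinatorics of Free Probability*. Cambridge University Press.

Oliveira, R. I. (2010). Sums of random Hermitian matrices and an inequality by Rudelson. *Electronic Communications in Probability*, 15:203–212.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, pages 167–241. Springer.

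Qiu, H., Han, F., Liu, H., and Caffo, B. (2015). Robust portfolio optimization. In *Advances in Neural Information Processing Systems 28*, pages 46–54.

Qiu, H., Han, F., Liu, H., and Caffo, B. (2021). Kolmogorov dependence theory. Manuscript.

Rudelson, M. (1999). Random vectors in the isotropic position. *Journal of Functional Analysis*, 164:60–72.

Wegkamp, M. and Zhao, Y. (2016). Adaptive estimation of the copula correlation matrix for semiparametric elliptical copulas. *Bernoulli*, 22:1184–1226.

Zhang, T., Cheng, X., and Singer, A. (2016). Marčenko–Pastur law for Tyler's M-estimator. *Journal of Multivariate Analysis*, 149:114–123.
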